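# An Exponential Multiplier Method That Finds Approximate Stationary Points of Smooth Nonconvex Programs in $O(\eta^{-2}\log m)$ Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of function evaluations needed in nonconvex programming with $m$ constraints. One evaluation supplies the function values and a single gradient of the Lagrangian. The functions are assumed to have bounded, Lipschitz continuous gradients, and the objective to be bounded near the feasible set. Infeasibility is measured by the largest violation.

We give a deterministic method that finds an $\eta$-approximate Fritz John point, or an approximate stationary point of the violation, in $O(\eta^{-2}\log m)$ evaluations. Under a uniform regularity condition on the violated constraints it finds an $\eta$-approximate Kuhn-Tucker point. The exponent 2 is optimal even without constraints. The comparable bounds known for penalty and multiplier methods have exponent $5/2$ or $3$. Only evaluations are counted, not arithmetic.

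## I. Introduction

Consider the problem

$$\text{minimize } f_0(x)\quad\text{subject to}\quad f_i(x)\le 0,\ \ i=1,\dots,m,\qquad x\in X,\tag{1}$$

where $X\subset R^n$ is a known closed convex set and the $f_i$ are smooth but need not be convex. Kort and Bertsekas [1] introduced smooth multiplier methods for such problems, among them the exponential method. They minimized the penalized function with a variable metric routine and measured success by the total number of function evaluations. Their aim was to avoid paying for the ill-conditioning that a penalty creates. Their analysis covers convex programs and gives no bound on this number.

Computing a penalized function and its gradient at $x$ requires the values $f_i(x)$ and one combination $\sum_i\lambda_i\nabla f_i(x)$. We call this information, for a point and weights chosen by the method, an *evaluation*. The question is whether constraints increase the number of evaluations needed to reach accuracy $\eta$ in the first order conditions.

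Without constraints that number is of order $\eta^{-2}$ [2]. With constraints, $O(\eta^{-2})$ complete Jacobians suffice [3], but a Jacobian may cost $m$ evaluations. For penalty and multiplier methods the following bounds are known, up to logarithms:

- $\eta^{-5/2}$ for convex constraints with a Slater point [4], [5];
- $\eta^{-3}$ for nonconvex constraints under a regularity condition [4], [5];
- $\eta^{-5/2}$ for minimizing the maximum of $m$ smooth functions, which includes exact penalty formulations of (1) [6], [7].

See [8] for the current state of the minimax theory. The exponent 2 has been reached under additional structure, such as polyhedral constraints [9] or strict complementarity [10], with constants that depend on associated error bounds.

We show that $O(\eta^{-2}\log m)$ evaluations suffice for functions with bounded, Lipschitz continuous gradients. For a minimax problem that is bounded below, nothing else is assumed (Proposition 4). For problem (1), with an objective bounded near the feasible set, we obtain Fritz John points or stationary points of the violation (Proposition 5). Under a regularity condition we obtain Kuhn-Tucker points (Proposition 6). Smoothness constants and feasibility tolerances refer throughout to the individual constraints.

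The idea is as follows. An exponential penalty with parameter $\varepsilon$ adds the matrix $\varepsilon^{-1}\sum_i\lambda_i\nabla f_i\nabla f_i^T$ to the Hessian. Its trace is only $O(1/\varepsilon)$, so rank one corrections can learn it quickly, provided the weights $\lambda_i$ do not keep moving to new constraints. We update the multipliers in a way that prevents this. While the penalized function falls by an amount of order $\varepsilon$, the largest values attained by the individual multipliers sum to at most 2.

The principle that each evaluation either makes progress or reduces a weighted Frobenius error is taken from the work of Karmarkar, O'Carroll and Sidford on bilinear games [11]. The corrections are Broyden's [12] and an adjoint version of it (cf. [13]). The new ingredient is the multiplier update, which controls the weights without convexity.

Section II treats the minimax problem and Section III treats problem (1). Section IV gives lower bounds.

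## II. The Basic Algorithm

Consider the problem

$$\text{minimize } F(x)=\max_{1\le i\le m}g_i(x),\qquad x\in X.\tag{2}$$

We write $|\cdot|$ for the Euclidean norm and assume that each $g_i$ is differentiable, with

$$|\nabla g_i(x)|\le G,\qquad |\nabla g_i(x)-\nabla g_i(x')|\le L|x-x'|\qquad\forall\, x,x'\in X.\tag{3}$$

The constants $G$ and $L$ are known. Let $J(x)$ be the matrix with rows $\nabla g_i(x)^T$. An evaluation at $(x,\lambda)$ returns $g(x)$ and $J(x)^T\lambda$.

Let $\operatorname{res}(x,z)$ denote the distance from $-z$ to the normal cone of $X$ at $x$. This function is positively homogeneous and 1-Lipschitz in $z$, and it equals $|z|$ when $X=R^n$. A point $x\in X$ and a probability vector $p$ form an *$(\eta,\delta)$-stationary pair* if

$$\operatorname{res}(x,J(x)^Tp)\le\eta,\qquad \sum_i p_i\,[F(x)-g_i(x)]\le\delta.\tag{4}$$

Fix $0<\eta\le G$ and $\varepsilon>0$, and set

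$$\rho=\max\{L,\;G\eta/\varepsilon\},\qquad r=\frac{\eta}{32\rho},\qquad\gamma=\rho r^2 .$$

These choices give

$$Gr\le\varepsilon/32,\qquad Lr\le\rho r=\eta/32,\qquad\gamma\le\varepsilon/1024.\tag{5}$$

We measure progress by the function

$$F_\varepsilon(x)=2\varepsilon\ln\sum_i e^{g_i(x)/(2\varepsilon)},\qquad F\le F_\varepsilon\le F+2\varepsilon\ln m.\tag{6}$$

The following algorithm either lowers $F_\varepsilon$ by $\varepsilon$ or finds a stationary pair. It maintains a point $x$, positive weights $w$, and an estimate $M$ of the Jacobian with rows $M_i^T$.

**Algorithm 1:**

*Step 1:* Given $x\in X$, fix $c=F_\varepsilon(x)$ and define the functions $u_i(\cdot)=e^{(g_i(\cdot)-c)/(2\varepsilon)}$. Set $w_i=u_i(x)$ and $M=0$.

*Step 2:* If $\sum_iu_i(x)\le1/2$, return $x$. Otherwise set

$$\lambda_i=\frac{u_i(x)^2}{w_i},\qquad b=J(x)^T\lambda,\qquad B=\rho I+\frac1\varepsilon\sum_i\lambda_iM_iM_i^T .$$

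Let $d$ minimize $b^Td+\frac12d^TBd$ subject to $x+d\in X$, and put $q=d^TBd$. If $q\le\gamma$, go to Step 4.

*Step 3:* Set $s=\frac14\sqrt{\gamma/q}\;d$ and $y=g(x+s)-g(x)$. If

$$\varepsilon\sum_i\lambda_i\,(e^{y_i/\varepsilon}-1)\le-\gamma/16,\tag{7}$$

*accept* the step: replace $x$ by $x+s$, then replace each $w_i$ by $\max\{w_i,u_i(x)\}$, and go to Step 2. Otherwise replace $M$ by $M+(y-Ms)s^T/|s|^2$ and go to Step 5.

*Step 4:* Set

$$\nu_i=\lambda_iM_i^Td/\varepsilon,\qquad\hat\lambda=\lambda+\nu,\qquad z=J(x)^T\hat\lambda-b-M^T\nu .$$

If $|z|\le\eta/32$, stop with the pair $\hat x=x+d$, $p=\hat\lambda/\sum_i\hat\lambda_i$. Otherwise replace each $M_i$ by

$$M_i+\frac{\nu_i/w_i}{\sum_j\nu_j^2/w_j}\,z .$$

*Step 5:* Project each $M_i$ on the ball of radius $G$ about the origin, and go to Step 2.

Each iteration uses two evaluations. When $X=R^n$, finding $d$ means solving one linear system. An accepted step changes the multipliers by

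$$\lambda_i\leftarrow\min\{\lambda_ie^{y_i/\varepsilon},\;u_i(x+s)\}.$$

This has the form of the exponential update of [1], but it is applied to the increments $y_i$ and it is capped. The first proposition shows what the cap achieves.

**Proposition 1:** Throughout Algorithm 1,

$$\lambda_i\le u_i(x)\le w_i,\qquad\sum_iu_i(x)\le1,\qquad\sum_iw_i\le2.\tag{8}$$

Whenever Step 3 or 4 is entered, $\sum_i\lambda_i\ge1/8$. At most $2^{15}\rho\varepsilon/\eta^2$ steps are accepted.

**Proof:** We have $u_i(x)\le w_i$ by construction, and hence $\lambda_i\le u_i(x)$. Consider

$$Q=\sum_i\Big(w_i+\frac{u_i(x)^2}{w_i}\Big),$$

which is initially equal to 2. Moving from $x$ to $x+s$ with $w$ fixed changes $Q$ by $\sum_i\lambda_i(e^{y_i/\varepsilon}-1)$. For an accepted step this is at most $-\gamma/(16\varepsilon)$. The subsequent change of $w$ cannot increase $Q$, because $t+u^2/t$ is decreasing for $0<t\le u$.

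Thus $0<Q\le2$ throughout, and at most $32\varepsilon/\gamma=2^{15}\rho\varepsilon/\eta^2$ steps are accepted. The rest of (8) follows from $Q\ge\sum_iw_i$ and $Q\ge2\sum_iu_i(x)$. Finally, if $\sum_iu_i(x)>1/2$, the Cauchy-Schwarz inequality gives

$$\sum_i\lambda_i\ge\Big(\sum_iu_i(x)\Big)^2\Big/\sum_iw_i\ge1/8.\qquad\text{Q.E.D.}$$

We next show that correcting $M$ takes no more iterations, in order of magnitude, than Proposition 1 allows for moving $x$.

**Proposition 2:** Algorithm 1 terminates after at most $2^{18}\rho\varepsilon/\eta^2$ evaluations.

**Proof:** Write $J=J(x)$ and $\|a\|_w^2=\sum_iw_ia_i^2$, and let

$$E=\sum_iw_i\,|\nabla g_i(x)-M_i|^2 .$$

Initially $E\le G^2$. By (3), Step 5 does not increase $E$. We claim that every correction of $M$ lowers $E$ by at least $\rho\varepsilon/5$.

*Correction in Step 3.* Since $q>\gamma$, the point $x+s$ lies in $X$. Optimality of $d$ gives $b^Td\le-q$. Hence

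$$b^Ts\le-\gamma/4,\qquad s^TBs=\gamma/16,\qquad|s|\le r/4 .$$

By (3) and (5), $|y_i|\le\varepsilon$ and $|y_i-(Js)_i|\le L|s|^2/2$. We use $\sum_i\lambda_i\le1$ and the inequality $e^t-1\le t+t^2$ for $|t|\le1$. The left side of (7) is then at most

$$b^Ts+\frac L2|s|^2+\frac2\varepsilon\sum_i\lambda_i(Ms)_i^2+\frac2\varepsilon\sum_i\lambda_i(y-Ms)_i^2
\;\le\;-\frac\gamma4+2s^TBs+\frac2\varepsilon\|y-Ms\|_w^2 .$$

If (7) fails, it follows that $\|y-Ms\|_w^2>\varepsilon\gamma/32\ge\rho\varepsilon|s|^2/2$.

The corrected matrix maps $s$ to $y$ and agrees with $M$ on the orthogonal complement of $s$. The change in $E$ is therefore

$$\frac{\|y-Js\|_w^2-\|Js-Ms\|_w^2}{|s|^2}\le\frac{2\|y-Js\|_w^2-\frac12\|y-Ms\|_w^2}{|s|^2}\le L^2|s|^2-\frac{\rho\varepsilon}4 .$$

Since $L^2|s|^2\le\rho\gamma/16$, this is at most $-\rho\varepsilon/5$ by (5).

*Correction in Step 4.* Here $z=(J-M)^T\nu$ and $|z|>\eta/32$, so $\nu\ne0$. Expanding the squares shows that $E$ falls by exactly $|z|^2/\sum_j(\nu_j^2/w_j)$. Now $|z|^2>\rho\gamma$, while

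$$\sum_j\frac{\nu_j^2}{w_j}\le\frac1{\varepsilon^2}\sum_j\lambda_j(Md)_j^2\le\frac q\varepsilon\le\frac\gamma\varepsilon .$$

So $E$ falls by at least $\rho\varepsilon$, and the claim is proved.

*Accepted steps.* Moving $x$ increases each $|\nabla g_i(x)-M_i|^2$ by at most $4GL|s|$. By (5) and (8), this increases $E$ by at most $8GL|s|\le\rho\varepsilon/16$. Raising the weights increases $E$ by at most $4G^2$ times the increase in $\sum_iw_i$. By (8), the total increase in $\sum_iw_i$ over the whole run is at most 1.

Suppose that $N_a$ steps have been accepted and $N_c$ corrections made. Since $E\ge0$,

$$N_c\,\rho\varepsilon/5\le5G^2+N_a\,\rho\varepsilon/16 .$$

Using $G\le\rho\varepsilon/\eta$, we get $N_c\le25\rho\varepsilon/\eta^2+N_a$. The number of evaluations is at most $3+2N_a+2N_c$. The result follows from Proposition 1 and $\rho\varepsilon/\eta^2\ge G/\eta\ge1$. Q.E.D.

**Proposition 3:** If Algorithm 1 returns $x$ in Step 2, then $F_\varepsilon(x)\le c-\varepsilon$. If it stops in Step 4, then $(\hat x,p)$ is $(\eta,\,2\varepsilon\ln(10m))$-stationary, and

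$$c-2\varepsilon\ln(9m)\le F(\hat x)\le c+\varepsilon/32,\qquad p_i\le9\,e^{(g_i(\hat x)-c)/(2\varepsilon)}.\tag{9}$$

**Proof:** In the first case $F_\varepsilon(x)\le c-2\varepsilon\ln2\le c-\varepsilon$.

In the second case $|d|\le r$, so $|\nu_i|\le\lambda_i/32$ by (5). Thus $\hat\lambda>0$ and $31/256\le\sum_i\hat\lambda_i\le33/32$. By optimality of $d$, the vector $-(b+Bd)$ is normal to $X$ at $\hat x$. Since $Bd=\rho d+M^T\nu$,

$$J(\hat x)^T\hat\lambda-(b+Bd)=[J(\hat x)-J(x)]^T\hat\lambda+z-\rho d .$$

The right side has norm at most $(33/32+2)\eta/32<31\eta/256$. Dividing by $\sum_i\hat\lambda_i$ gives the first inequality of (4).

By (8), $F(x)\le c$. Hence $F(\hat x)\le c+Gr\le c+\varepsilon/32$. Also

$$p_i\le8\cdot\tfrac{33}{31}\,u_i(x)\le8\cdot\tfrac{33}{31}\,e^{1/64}\,u_i(\hat x)\le9\,u_i(\hat x).$$

Taking logarithms and averaging, we find

$$\sum_ip_i[c-g_i(\hat x)]\le2\varepsilon\sum_ip_i\ln(9/p_i)\le2\varepsilon\ln(9m).$$

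This gives the lower bound on $F(\hat x)$. Together with the upper bound, it shows that the sum in (4) is at most $2\varepsilon\ln(9m)+\varepsilon/32\le2\varepsilon\ln(10m)$. Q.E.D.

**Algorithm 2:** Given $x^0\in X$ and $\delta>0$, set $\varepsilon=\delta/(2\ln(10m))$. Apply Algorithm 1 repeatedly, starting at $x^0$ and then at each returned point, until it stops in Step 4.

The parameter $\varepsilon$ is never changed. We can now state the main result.

**Proposition 4:** Assume (3), $0<\eta\le G$, and $F(x^0)-\inf_XF\le\Delta$. Then Algorithm 2 finds an $(\eta,\delta)$-stationary pair with $F(\hat x)\le F(x^0)+\delta$, using at most

$$2^{18}(\Delta+\delta)\max\Big\{\frac L{\eta^2},\ \frac{2G\ln(10m)}{\eta\,\delta}\Big\}\tag{10}$$

evaluations.

**Proof:** Every run of Algorithm 1 except the last lowers $F_\varepsilon$ by at least $\varepsilon$. By (6), the number of runs is at most $1+(\Delta+2\varepsilon\ln m)/\varepsilon\le(\Delta+\delta)/\varepsilon$. Proposition 2 now gives (10). The other assertions follow from Proposition 3, since $c\le F(x^0)+2\varepsilon\ln m$ in every run. Q.E.D.

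For $\delta=\eta$ the bound is $O(\eta^{-2}\log m)$. If $(G/L)\,\eta\ln(10m)\le\delta\le\Delta$, it is $O(L\Delta/\eta^2)$, which is the bound for gradient descent on a single smooth function.

## III. Extension to the General Nonlinear Programming Problem

Consider problem (1), with $f_0,\dots,f_m$ satisfying (3). An equality $h=0$ is entered as the two constraints $h\le0$ and $-h\le0$. Put

$$v(x)=\max_{1\le i\le m}f_i(x),\qquad I(x)=\{i\ge1:\ f_i(x)>0,\ f_i(x)\ge v(x)/2\}.$$

At most one of the two constraints of an equality belongs to $I(x)$. Multipliers concentrated on $I(x)$ therefore cannot satisfy the first order conditions through the trivial cancellation of $\nabla h$ and $-\nabla h$.

Given $x^0\in X$ and $\delta>0$, assume that

$$\Delta=\max\{v(x^0),0\}+\sup\{f_0(x)-f_0(x'):\ x,x'\in X,\ v(x)\le\delta,\ v(x')\le\delta\}\tag{11}$$

is finite, an empty supremum being read as zero. This holds whenever $X$ is bounded.

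We use the two-phase scheme of [3], in which a target for the objective is lowered step by step. It needs no bound on the multipliers and has no penalty threshold. Let $v_\varepsilon$ be the function (6) formed from $f_1,\dots,f_m$. Let $F^t_\varepsilon$ be the one formed from $f_0-t,f_1,\dots,f_m$.

**Algorithm 3:** Given $\theta\in(0,1/2]$, set $\ell=\ln(10(m+1)/\theta)$, $\varepsilon=\delta/(16\ell)$ and $x=x^0$. Stop as soon as any run of Algorithm 1 stops in its Step 4.

*Step 1:* While $v_\varepsilon(x)>\delta/2$, apply Algorithm 1 to $f_1,\dots,f_m$ and replace $x$ by the returned point.

*Step 2:* Choose $t$ so that $F_\varepsilon^t(x)=3\delta/4$. Apply Algorithm 1 to $f_0-t,f_1,\dots,f_m$, replace $x$ by the returned point, and repeat this step.

**Proposition 5:** Assume (3), $0<\eta\le G$, and that (11) is finite. Algorithm 3 stops after

$$O\Big((\Delta+\delta)\Big(\frac L{\eta^2}+\frac{G\ln(m/\theta)}{\eta\,\delta}\Big)\Big)$$

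evaluations, with an absolute implied constant. It yields $\hat x\in X$ and a probability vector $(p_0,\dots,p_m)$ such that

$$\operatorname{res}\Big(\hat x,\sum_{i=0}^mp_i\nabla f_i(\hat x)\Big)\le\eta,\qquad\sum_{i\ge1,\ i\notin I(\hat x)}p_i\le\theta,\tag{12}$$

and one of the following holds:

(a) $v(\hat x)\le\delta$ and $\sum_{i\ge1}p_i|f_i(\hat x)|\le\delta$;

(b) $p_0=0$, $v(\hat x)\ge3\delta/8$ and $\sum_{i\ge1}p_i[v(\hat x)-f_i(\hat x)]\le\delta/8$.

**Proof:** Note that $2\varepsilon\ln(10(m+1))\le\delta/8$. By (6) and Proposition 3, Step 1 makes at most $1+\max\{v(x^0),0\}/\varepsilon$ runs.

As $t$ increases, $F^t_\varepsilon(x)$ decreases from $+\infty$ to $v_\varepsilon(x)$ with slope between $-1$ and $0$. On first entering Step 2 we have $v_\varepsilon(x)\le\delta/2$, so the first target exists. It satisfies

$$e^{(f_0(x)-t)/(2\varepsilon)}\ge e^{6\ell}-e^{4\ell}\ge1,$$

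that is, $t\le f_0(x)$.

A point returned in Step 2 has $v_\varepsilon\le F_\varepsilon^t\le3\delta/4-\varepsilon$. Hence the next target exists and is lower by at least $\varepsilon$. At the start of each run in Step 2 we have $v(x)\le\delta$ and $t\ge f_0(x)-\delta$. The total number of runs in both steps is thus at most $2+(\Delta+\delta)/\varepsilon$, and Proposition 2 gives the count.

Consider the last run. Let $F$ be the maximum of the functions used in it, and put $p_0=0$ if it occurs in Step 1. The first part of (12) follows from Proposition 3. In this run $c\ge\delta/2$, so (9) gives $3\delta/8\le F(\hat x)\le c+\varepsilon$. If $i\ge1$ and $i\notin I(\hat x)$, then $f_i(\hat x)\le F(\hat x)/2$, and (9) yields

$$p_i\le9e^{(\varepsilon-c)/(4\varepsilon)}\le12e^{-2\ell}\le\theta/m .$$

This proves (12).

If the last run occurs in Step 1, then $F=v$, and (b) follows from Proposition 3. If it occurs in Step 2, then $v(\hat x)\le F(\hat x)\le13\delta/16$. Since $|f_i|\le F+(F-f_i)$ at $\hat x$, we get $\sum_{i\ge1}p_i|f_i(\hat x)|\le13\delta/16+\delta/8<\delta$, which is (a). Q.E.D.

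To obtain Kuhn-Tucker points we use the following condition. It is a counterpart, for the largest violation, of the regularity conditions in [4], [5].

**(R)** There is $\sigma\in(0,G]$ such that $\operatorname{res}(x,\sum_i\pi_i\nabla f_i(x))\ge\sigma$ for every infeasible $x\in X$ and every probability vector $\pi$ supported on $I(x)$.

The condition requires neither linear independence nor strict complementarity. For example, suppose that the constraints are convex and that each infeasible $x\in X$ lies within distance $\kappa v(x)$ of a feasible point $\bar x$. This is so under Slater's condition when $X$ is bounded. For any vector $\xi$ normal to $X$ at $x$, convexity gives

$$\Big(\sum_i\pi_i\nabla f_i(x)+\xi\Big)^T(x-\bar x)\ge v(x)/2 .$$

Hence (R) holds with $\sigma=\min\{G,1/(2\kappa)\}$.

**Proposition 6:** Assume (3), (R) and $0<\eta\le G$, and suppose that (11) with $\delta=\eta$ is finite. Put $\theta=\sigma/(8G)$. Algorithm 3, run with both tolerances equal to $\theta\eta$, yields $\hat x\in X$ and $\lambda\ge0$ with

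$$\operatorname{res}\Big(\hat x,\nabla f_0(\hat x)+\sum_{i=1}^m\lambda_i\nabla f_i(\hat x)\Big)\le\eta,\qquad v(\hat x)\le\eta,\qquad\sum_{i=1}^m\lambda_i|f_i(\hat x)|\le\eta .$$

It uses $O\big((\Delta+\eta)(L+G\ln(m/\theta))\,\theta^{-2}\eta^{-2}\big)$ evaluations.

**Proof:** Let $a=\sum_{i\in I(\hat x)}p_i$. By (R) and (12), $\sigma a\le\theta\eta+G(1-a)$. Since $\theta\eta\le\sigma/2$,

$$p_0+\theta\ge1-a\ge\frac{\sigma-\theta\eta}{\sigma+G}\ge2\theta .$$

Thus $p_0\ge\theta$, so case (a) of Proposition 5 holds. Take $\lambda_i=p_i/p_0$. Q.E.D.

For linear equality constraints and a feasible starting point, no regularity constant is needed.

**Proposition 7:** Let $f_0$ satisfy (3) on $X=R^n$, and let $A$ have $m$ rows, each of norm at most $G$. Suppose that $Ax^0=\beta$, $f_0(x^0)-\inf_{R^n}f_0\le\Delta$, $0<\eta\le G$ and $0<\delta\le\Delta$, with $\Delta$ known. Then a pair $(\hat x,\mu)$ with

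$$|\nabla f_0(\hat x)+A^T\mu|\le\eta,\qquad\|A\hat x-\beta\|_\infty\le\delta\tag{13}$$

can be found in

$$O\Big(\frac{L\Delta}{\eta^2}+\frac{G\Delta\ln(2m)}{\eta\,\delta}\Big)$$

evaluations, whatever the condition number of $A$.

**Proof:** Put $\Lambda=2\Delta/\delta$. Apply Proposition 4, with tolerances $(\eta,\Delta)$, to the $2m$ functions $f_0\pm\Lambda(Ax-\beta)_j$. Their gradients are $L$-Lipschitz and are bounded by $(1+\Lambda)G\le3G\Delta/\delta$. This gives the count, and the first part of (13) with $\mu=\Lambda(p^+-p^-)$. The second part follows from

$$f_0(\hat x)+\Lambda\|A\hat x-\beta\|_\infty\le f_0(x^0)+\Delta .\qquad\text{Q.E.D.}$$

## IV. Lower Bounds

By Proposition 7, linear equality constraints cost at most a logarithmic factor when $\delta\ge G\eta/L$. We show that the term $L\Delta/\eta^2$ is necessary, and that below this tolerance the constraints do cost more.

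The objective in the proof is adapted from [2]. Linear constraints are used to lengthen its chain, as in [14], and they are hidden from the method in the manner of [15].

**Proposition 8:** There is an absolute constant $C$ with the following property. Let $L\Delta\ge C\eta^2$, $G^2\ge CL\Delta$ and $\delta>0$. Then there is an integer

$$N\ge\frac{L\Delta}{C\eta^2}\max\Big\{1,\Big(\frac{G\eta}{L\delta}\Big)^{2/3}\Big\}$$

such that every deterministic method needs at least $N$ evaluations to achieve (13) for some $f_0$, $A$, $\beta$, $x^0$ as in Proposition 7. The problem has at most $N^2$ constraints, and none if $\delta$ is sufficiently large.

**Proof:** *Construction.* Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,1/2]$ and to 1 on $[1,\infty)$. Put $\Phi(a)=\pi/2+\arctan a$ and

$$H(b,a)=\chi(-b)\Phi(-a)-\chi(b)\Phi(a).$$

This function has the following properties:

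- $|H|\le\pi$, and the first and second derivatives of $H$ are bounded;
- $H=0$ when $|b|\le1/2$;
- both partial derivatives are nonpositive;
- $\partial H/\partial a\le-1/5$ when $|b|\ge1$ and $|a|\le2$.

For a large absolute constant $C_1\ge1$ set

$$s=\frac{9C_1\eta}{L},\qquad T=\Big\lfloor\frac{L\Delta}{162\pi C_1\eta^2}\Big\rfloor,\qquad k=\Big\lfloor\Big(\frac{Gs}{4\delta}\Big)^{2/3}\Big\rfloor .$$

Take variables $z_1,\dots,z_N$, divided into $T$ consecutive blocks. Each block has $k+2$ variables if $k\ge1$, and one variable if $k=0$. Then $N\ge T(k+1)$, which gives the stated bound for large $C$.

Let $a_t$ and $b_t$ be the first and last variables of block $t$, put $b_0=s$, and define

$$f_0=\frac{Ls^2}{C_1}\sum_{t=1}^TH(b_{t-1}/s,\;a_t/s).$$

For large $C_1$ the gradient is $L$-Lipschitz. Its norm is $O(\eta\sqrt T)$, which is at most $G$ for large $C$. Any two values of $f_0$ differ by at most $\Delta$.

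If $k\ge1$, let $\kappa_j=k^{-1/2}$ at the two ends of each block and $\kappa_j=1$ elsewhere. For each $j$ that is not first in its block, impose the group of $N$ constraints

$$\tfrac12G\,(\kappa_jz_j-\kappa_{j-1}z_{j-1})\,U_j=0,\qquad U_j\in R^N,\quad\|U_j\|_\infty=1 .$$

Finally, let $z_j=V_j^Tx$ for orthonormal vectors $V_1,\dots,V_N\in R^{2N}$, and take $x^0=0$. Every row of $A$ has norm at most $G$.

*No point with $z_N=0$ satisfies (13).* Suppose that $z_N=0$ and $\|Ax\|_\infty\le\delta$. Summing the differences along a block gives $|a_t-b_t|\le4k^{3/2}\delta/G\le s$. Let $t$ be the first index with $|b_t|<s$; it exists because $b_T=0$. Then $|b_{t-1}|\ge s$ and $|a_t|\le2s$.

Let $\xi$ have coordinates 1 at the ends of block $t$, $k^{-1/2}$ in its interior, and 0 elsewhere. Then $A\xi=0$ and $|\xi|\le\sqrt3$. For every $\mu$,

$$(\nabla f_0(x)+A^T\mu)^T\xi\le-\frac{Ls}{5C_1}=-\frac{9\eta}5<-\eta|\xi| ,$$

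so (13) fails.

*Choice of $U_j$ and $V_j$.* We may suppose that the method makes exactly $N-1$ evaluations, at $x^1,\dots,x^{N-1}$, and outputs $x^N$. When $x^j$ is announced, choose $V_j$ orthogonal to $x^1,\dots,x^j$ and to $V_1,\dots,V_{j-1}$. If group $j+1$ exists, choose $U_{j+1}$ orthogonal to the multiplier vectors given to that group in the first $j$ evaluations. This is possible because $j<N$.

At $x^j$ we then have $z_l=0$ for all $l\ge j$. The groups with $l>j$ have value zero there and contribute nothing to the gradient of the Lagrangian. Since $H$ vanishes near $b=0$, the vector $\nabla f_0(x^j)$ involves only $V_1,\dots,V_j$. Each answer is therefore determined by vectors already chosen and is consistent with all later choices. The output has $z_N=0$, so it fails (13). Q.E.D.

The unconstrained case, which is the bound of [2], shows that the exponent 2 in Propositions 4 and 6 cannot be lowered for deterministic methods. The general case shows that $\delta\approx G\eta/L$ is, up to logarithms, the tolerance at which linear equality constraints begin to increase the count. Below it, our upper and lower bounds contain $G\eta/(L\delta)$ to the powers $1$ and $2/3$ respectively. We do not determine the exact power, nor whether the factor $\log m$ is necessary.

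All of these bounds concern evaluations. The method stores an $m\times n$ matrix and solves a convex quadratic subproblem at each iteration, and we claim no saving in arithmetic. The numerical constants have not been optimized, and the method has not been tested computationally.
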